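\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}

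\title{A $\sqrt2$ Law for Learning Halfspaces\\ with Random Classification Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Gaussian distribution, a halfspace of bias $p$ can be learned with Random Classification Noise from about $d/p$ examples, while efficient algorithms appear to need a number quadratic in $1/p$. We show that this square is one case of a geometric law. Let the marginal be any spherically symmetric distribution and let $T$ be the tail of one coordinate, so that a halfspace at distance $t$ from the origin has bias $T(t)$. We give a polynomial-time learner with sample complexity $\widetilde O(d/\eps+d/T(\sqrt2\,t))$, and we prove that efficient Statistical Query (SQ) algorithms cannot improve the second term. Every exponent of $1/p$ in $[1,2]$ occurs: Student marginals have no gap, and Laplace marginals cost $d/p^{\sqrt2}$.

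We also determine what further computation buys. With budget $Q$, the factor $\sqrt2$ becomes $(1-Q^{-2/(d-1)}/2)^{-1/2}$. For the Gaussian, $p^{-\alpha}$ examples correspond to exactly $(\alpha/(2\alpha-2))^{d/2+o(d)}$ queries, so a gap survives every single-exponential budget. Finally, we prove the lower bound for efficient algorithms without symmetry, and deduce that every isotropic log-concave marginal has the full quadratic gap.
\end{abstract}

\section{Introduction}\label{sec:intro}

For a unit vector $\bv\in\R^d$ and a threshold $t$, let $f_{\bv,t}(\x)=\sign(\bv\cdot\x-t)$. We consider the task of learning such a halfspace under Random Classification Noise (RCN)~\cite{AL88}, where each label is reversed independently with probability $\eta<1/2$. Statistically this noise is almost free. For constant $\eta$ and any marginal, empirical risk minimization reaches accuracy $\eps$ from $\widetilde O(d/\eps)$ examples~\cite{MN06}.

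\paragraph{The Quadratic Gap.}
Diakonikolas, Diakonikolas, Kane, Wang and Zarifis~\cite{DDKWZ23a} discovered that the noise is not free for efficient learners, even under the standard Gaussian. Let $p$ be the mass of the smaller class. Their algorithm uses $\widetilde O(d/\eps+d/p^2)$ examples, and they prove a lower bound of roughly $\sqrt d/p^2$ for efficient SQ algorithms.

The square has a tempting explanation: the rare class moves averages by about $p$, and seeing such a shift through constant noise takes $1/p^2$ examples. This explanation ignores the marginal, and it does not say how a learner with more time gets from $1/p^2$ down to $1/p$. We therefore ask:
\begin{center}
\emph{Why is the exponent $2$? How does it depend on the distribution\\ of the examples and on the running time of the learner?}
\end{center}
For spherically symmetric marginals, one formula answers both questions. \emph{An efficient learner pays what an unbounded learner would pay for a halfspace $\sqrt2$ times farther from the origin}, and the factor decreases explicitly from $\sqrt2$ to $1$ as the running time grows. The exponent $2$ appears because scaling the threshold by $\sqrt2$ squares a Gaussian tail.

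\subsection{Our Results}

\begin{definition}[Learning Halfspaces with RCN]\label{def:problem}
An example is a pair $(\x,y)$. The point $\x$ is drawn from a marginal on $\R^d\setminus\{0\}$. The label $y$ equals $f_{\bv,t}(\x)$ with probability $1-\eta$ and its negation otherwise, where $0<\eta<1/2$. We set $\beta=1-2\eta$. The learner must find $h$ with $\dist(h,f_{\bv,t}):=\Pr_\x[h(\x)\ne f_{\bv,t}(\x)]\le\eps$, or equivalently with misclassification error at most $\eta+\beta\eps$.
\end{definition}

\begin{definition}[Tail and Bias]
A marginal is \emph{spherical} if it is invariant under orthogonal maps. Its \emph{tail} is $T(s)=\Pr[x_1\ge s]$. Negating the labels if necessary, we take $t\ge0$. The \emph{bias} of $f_{\bv,t}$ is the mass of its smaller class, which is then $p=T(t)$.
\end{definition}

\emph{Throughout, $d$ is sufficiently large and $p\ge e^{-\sqrt d/200}$.} This includes the range of the lower bound of~\cite{DDKWZ23a}. The letters $c,C$ denote positive absolute constants. For a computational budget $Q\ge1$, put
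\[
\rho_Q=1-Q^{-2/(d-1)},\qquad \lambda(\rho)=\sqrt{\frac2{1+\rho}},\qquad \lambda_Q=\lambda(\rho_Q).
\]
In particular $\lambda_1=\sqrt2$.

\begin{theorem}[Main Algorithmic Result]\label{thm:alg}
There is an algorithm that takes $N$ examples and a parameter $1\le Q\le d^d$, runs in time $Q\cdot\poly(d,N)$, and outputs a halfspace $h$ with the following guarantee. If the marginal is spherical and
\begin{equation}\label{eq:N}
\frac N{\log^3N}\ \ge\ \frac{Cd}{\beta^2}\Big(\frac1\eps+\frac1{T(\lambda_Q\,t)}\Big),
\end{equation}
then $\dist(h,f_{\bv,t})\le\eps$ with probability at least $0.9$. The algorithm is not told the marginal, $t$, $\eta$ or $\eps$.
\end{theorem}

The first term is the usual statistical rate. Our second result shows that the other term is needed in the SQ model~\cite{Kearns98,FGRVX17}, with the oracle used in~\cite{DDKWZ23a}.

\begin{definition}[SQ Algorithms]
Given $q:\R^d\times\{\pm1\}\to[-1,1]$, the oracle $\VSTAT(n)$ returns any number within $\max\{1/n,\sqrt{\mathrm{Var}[q(\x,y)]/n}\}$ of $\E[q(\x,y)]$. An SQ algorithm sees the data only through adaptive calls to this oracle. It must succeed with probability $2/3$ for every valid way of answering.
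\end{definition}

\begin{theorem}[SQ Lower Bound]\label{thm:sq}
Fix a spherical marginal, $t\ge0$ and $Q\ge1$, and let $p=T(t)$. If an SQ algorithm learns the halfspaces $f_{\bv,t}$ to distance $p/3$ with at most $Q/4$ queries to $\VSTAT(n)$, then
\[
n\ \ge\ \frac{c\,\eta}{\beta^2\sqrt{\log(1/p)}}\cdot\frac{\max\{1,\,d/\log(2Q)\}}{T(\lambda_Q\,t)}\;.
\]
If $\log Q=O(d/\log(1/p))$, and in particular if $Q=\poly(d/p)$, the same bound holds up to a constant factor with $\sqrt2$ in place of $\lambda_Q$.
\end{theorem}

Take $\eta$ constant and $\eps=p/3$. Apart from logarithms, the two theorems differ by a factor $\min\{d,\log(2Q)\}$, which is the usual union-bound cost of answering $Q$ queries from one sample. For polynomial budgets they match at $\widetilde\Theta(d/T(\sqrt2\,t))$.

Here are some examples. Each marginal is a standard Gaussian vector multiplied by an independent scalar. (For the third row, such a representation exists because $r\mapsto e^{-r^{k/2}}$ is completely monotone; see~\cite{West87}.) In every row, $\widetilde O(d/p)$ examples suffice information-theoretically.
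\begin{center}
\begin{tabular}{ll}
\toprule
Law of one coordinate & Efficient sample complexity\\
\midrule
Student, fixed degrees of freedom & $\widetilde\Theta(d/p)$\\
Laplace & $\widetilde\Theta(d/p^{\sqrt2})$\\
Density $\propto e^{-|s|^k}$, $0<k\le2$ & $\widetilde\Theta(d/p^{2^{k/2}})$\\
Gaussian & $\widetilde\Theta(d/p^2)$\\
\bottomrule
\end{tabular}
\end{center}
Up to logarithms, no spherical marginal is harder than the Gaussian (Lemma~\ref{lem:M}). The Gaussian gap is also fragile. If a $p$ fraction of the points is drawn from $\mathcal N(0,t^2I)$ instead, then $T(t)$ and $T(\sqrt2\,t)$ are both $\Theta(p)$, and the gap closes.

For large budgets the theorems are informative even in the original setting, where the lower bound of~\cite{DDKWZ23a} stops below $2^{\sqrt d}$ queries.

\begin{corollary}[The Gaussian Tradeoff]\label{cor:gauss}
Let the marginal be Gaussian, $\eta$ constant, $\eps=p/3$ and $\log(1/p)=\omega(\log d)$. Fix $1<\alpha<2$. Then $p^{-\alpha-o(1)}$ examples suffice for learning in time
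\[
\Big(\frac\alpha{2\alpha-2}\Big)^{d/2+o(d)},
\]
and every SQ learner using $\VSTAT(p^{-\alpha-o(1)})$ makes at least $(\alpha/(2\alpha-2))^{d/2-o(d)}$ queries. In particular, a learner using $\VSTAT(\poly(d)/p)$ makes $2^{\omega(d)}$ queries.
\end{corollary}

Our last result drops symmetry. It assumes only that the \emph{direction} of $\x$ is spread out. The norm may have any law and may depend on the direction.

\begin{definition}[Spread Marginals]
Let $\bu=\sqrt d\,\x/\|\x\|$ and $B\ge1$. A marginal is \emph{$B$-spread} if $\Pr[|\w\cdot\bu|\ge Bs]\le2e^{-s}$ for all unit $\w$ and all $s\ge0$. Its \emph{average tail} is $\overline T(s)=\Pr[\g\cdot\x\ge s\sqrt d\,]$, where $\g\sim\mathcal N(0,I)$ is independent of $\x$.
\end{definition}

\begin{theorem}[SQ Lower Bound without Symmetry]\label{thm:general}
Fix a $B$-spread marginal, a threshold $t$ with $p=\overline T(t)\le1/4$, and $Q\ge1$. Let $\ell=\log(dQ/p)$ and assume $(B\ell)^{30}\le d$. If an SQ algorithm learns halfspaces of bias in $[0.9p,1.1p]$ to distance $p/3$ with at most $Q/4$ queries to $\VSTAT(n)$, then
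\[
n\ \ge\ \frac{c\,\eta}{\beta^2B^2\ell^{11}}\cdot\frac d{\overline T(\sqrt2\,t)}\;.
\]
\end{theorem}

\begin{corollary}[Log-Concave Marginals]\label{cor:lc}
For every isotropic log-concave marginal, and all $p\le1/4$ and $Q\ge1$ with $\ell\le d^{1/31}$, such an algorithm needs $n\ge c\,\eta\,d/(\beta^2\ell^{12}p^2)$.
\end{corollary}

Thus each individual log-concave distribution has the quadratic gap. The proof shows that the cause is concentration of the norm. When $\bu$ is isotropic and independent of the norm, Theorem~\ref{thm:general} is tight for a random target (Proposition~\ref{prop:random}). We do not have a matching algorithm for worst-case targets outside the spherical case.

\subsection{Our Techniques}

\paragraph{Upper Bound.}
Even when nothing is known about $\bv$, the norm of a point says how likely it is to lie in the rare class. With $\tau=t\sqrt d/\|\x\|$, this probability is about $e^{-\tau^2/2}$. We weight each example by it before estimating the degree-one Chow vector. The useful fraction of the sample becomes $\E[e^{-\tau^2}]\approx T(\sqrt2\,t)$. Without weights it is $(\E[e^{-\tau^2/2}])^2\approx p^2$, which can be polynomially smaller.

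With budget $Q$, random guessing finds a unit $\w$ with $(\w\cdot\bv)^2\approx\rho_Q$. The weight can then use $\w\cdot\x$ as well, and the useful fraction rises to $T(\lambda_Qt)$. One weighted average gives a warm start. The same operation, applied to shrinking bands whose width is proportional to $\|\x\|$, then reduces the distance to $\eps$.

\paragraph{SQ Lower Bound.}
If $\bv\cdot\bv'=\rho$, the two positive regions intersect in a wedge whose tip is at distance $\lambda(\rho)t$ from the origin. For orthogonal vectors this distance is $\sqrt2\,t$, which explains the law.

A random packing of vectors with inner products at most $\rho$ has only about $(1-\rho^2)^{-d/2}$ elements, whereas we need $(1-\rho)^{-d/2}$. We therefore bound the average correlation inside an arbitrary set of directions that one query could eliminate. Correlation is monotone in the angle, so by spherical rearrangement the worst set is a cap. Testing a cap is exactly what our algorithm's guess does, and this is why the exponents agree.

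Without symmetry we take a Gaussian weight vector and expand the target in Hermite polynomials \emph{of the weights}. Independent examples are nearly orthogonal, which makes the terms of degree at least two small in high moments.

\subsection{Related and Prior Work}

The closest work is~\cite{DDKWZ23a}. A companion paper~\cite{DDKWZ23b} proves a quadratic SQ lower bound for margin halfspaces, using a distribution on the hypercube. Mazumdar, Mukherjee and Vardhan~\cite{MMV26} keep the Gaussian marginal and show that the gap closes for a broad class of noise rates that decay away from the boundary. We keep the noise constant and vary the marginal and the budget. For homogeneous halfspaces, efficient learners with near-optimal sample complexity were already known~\cite{YZ17,ZL21}. We know of no earlier result that exhibits an exponent strictly between $1$ and $2$ for halfspaces with RCN, or that determines the tradeoff at exponential budgets.

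Our algorithm builds on averaging~\cite{Servedio99} and localization~\cite{ABL17}. The two-case induction with geometrically decreasing steps comes from~\cite{DDKWZ23a}. Weighting examples according to the current posterior is familiar from message passing~\cite{BKMMZ19}.

Average correlation over large sets of targets is the method of~\cite{FGRVX17}. The rearrangement inequality is due to Baernstein and Taylor~\cite{BT76}; see~\cite{FS02} for its role in MAX-CUT. High moments over a random direction were used for SQ bounds in~\cite{DKRS23}, and our estimate for weakly correlated Gaussians is in the spirit of~\cite{Taqqu77}. That typical projections are governed by the law of the norm is classical~\cite{DF84}. The numbers $\lambda(\rho)^k$ are known in extreme value theory: they are the reciprocals of the Ledford--Tawn coefficient of tail dependence~\cite{LT96} for elliptical laws~\cite{Hashorva10}. Our results give this coefficient a computational meaning.

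\subsection{Preliminaries}\label{sec:prelims}

Logarithms are natural, $\theta(\cdot,\cdot)$ is the angle between vectors, and $\widetilde O$ hides factors polylogarithmic in $d/(\beta\eps p)$. For functions of $\x$, the notation $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refers to $L^2$ of the marginal. We set
\[
\bu=\frac{\sqrt d\,\x}{\|\x\|},\qquad \tau=\frac{t\sqrt d}{\|\x\|},\qquad M(\rho)=\E\big[e^{-\tau^2/(1+\rho)}\big],\qquad \Lambda=\big\lceil\sqrt{8\log(1/p)}\,\big\rceil .
\]
Then $f_{\bv,t}(\x)=\sign(\bv\cdot\bu-\tau)$, the function $M$ is nondecreasing on $(-1,1]$, and $3\le\Lambda\le d^{1/4}/4$. For a spherical marginal, $\bu$ is uniform on the sphere of radius $\sqrt d$ and independent of $\tau$. The next two statements are proved in Appendix~\ref{app:prelims}.

\begin{fact}\label{fact:sphere}
Let $\bu$ be uniform on the sphere of radius $\sqrt d$ in $\R^d$.
\begin{enumerate}
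\item[(a)] For $s\ge0$, we have $\E e^{su_1}\le e^{s^2/2}$ and $\Pr[u_1\ge s]\le e^{-s^2/2}$. For $|s|\le d^{1/4}$, the density of $u_1$ at $s$ is at least $ce^{-s^2/2}$.
\item[(b)] $\Pr[u_1^2+u_2^2\ge s^2]\le e^{1-s^2/2}$.
\item[(c)] The angle between $\bu$ and a fixed vector has density $\Theta(\sqrt d)\sin^{d-2}\theta$. Let $\mathrm{cap}(\theta)$ be its distribution function. Then $\mathrm{cap}(\theta)/\sin^{d-1}\theta$ is nondecreasing on $(0,\pi/2]$, and hence at most $1/2$ there.
\end{enumerate}
\end{fact}

\begin{lemma}\label{lem:M}
Let the marginal be spherical, $p=T(t)$, and $0\le\rho\le\rho'\le1$. Then:
\begin{enumerate}
\item[(a)] $p^2\le M(\rho)\le2\,\E[e^{-\tau^2/(1+\rho)}\1\{\tau\le\Lambda\}]$.
\item[(b)] $T(\lambda(\rho)t)\le M(\rho)\le C\Lambda\,T(\lambda(\rho)t)$.
\item[(c)] $M(\rho')\le2e^{\Lambda^2(\rho'-\rho)}M(\rho)$.
\end{enumerate}
The same holds for an arbitrary marginal if $T$ is replaced by $\overline T$ throughout.
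\end{lemma}

Both the algorithm and the lower bound use the following estimate. For the Gaussian it follows from Plackett's identity~\cite{Plackett54}.

\begin{lemma}[Two Halfspaces]\label{lem:wedge}
For a spherical marginal, let $K(\theta)=\Pr[\bv\cdot\x\ge t,\ \bv'\cdot\x\ge t]$, where $\bv,\bv'$ are unit vectors at angle $\theta$. For $0\le\theta<\theta'\le\pi$,
\[
0\le K(\theta)-K(\theta')\le\tfrac12(\theta'-\theta)\,M(\cos\theta).
\]
In particular, $\dist(f_{\bv,t},f_{\bv',t})=2(K(0)-K(\theta))\le\theta M(1)$.
\end{lemma}

\begin{proof}
Condition on the length $r$ of the projection of $\x$ onto a plane containing $\bv$ and $\bv'$. Each halfspace cuts from the circle of radius $r$ an arc of angle $2\chi\le\pi$, where $\chi=\arccos(\min\{1,t/r\})$. Hence $K(\theta)=\E[(2\chi-\theta)_+]/(2\pi)$, and
\[
0\le K(\theta)-K(\theta')\le\frac{\theta'-\theta}{2\pi}\Pr[2\chi>\theta].
\]
The event $2\chi>\theta$ implies $r\ge t/\cos(\theta/2)=\lambda(\cos\theta)\,t$. By Fact~\ref{fact:sphere}(b), applied conditionally on $\tau$, this has probability at most $e\,M(\cos\theta)$.
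\end{proof}

\section{Learning Halfspaces under Spherical Marginals}\label{sec:alg}

This section proves Theorem~\ref{thm:alg}. The algorithm repeats one operation. Given a unit vector $\w$, let $a=\w\cdot\bu$, and let $\z$ be the component of $\bu$ orthogonal to $\w$, rescaled to length $\sqrt d$. A \emph{weight} is a function $\omega(a,\tau)\in[0,1]$. On a batch of $n$ examples, define
\[
\widehat\bG=\frac1n\sum_{i=1}^ny_i\,\omega(a_i,\tau_i)\,\z_i,\qquad
\mathrm{Step}(\w,\omega,\gamma)=\cos\gamma\;\w+\sin\gamma\;\frac{\widehat\bG}{\|\widehat\bG\|}.
\]
If $\widehat\bG=0$, any unit vector orthogonal to $\w$ replaces $\widehat\bG/\|\widehat\bG\|$.

Write $\rho=\rho_Q$ and $\theta_*=\arccos\sqrt\rho$, so that $\sin^{d-1}\theta_*=1/Q$. Let
\[
a_*=\frac{2\sqrt\rho}{1+\rho}\,\tau,\qquad b_*=\frac{\sqrt{1-\rho}}{1+\rho}\,\tau,\qquad \sigma_j=\frac{(7/8)^j}\Lambda .
\]
We use the weights
\[
\omega_{\rm init}=e^{-b_*^2/2}\,\1\Big\{\tau\le\Lambda,\ |a-a_*|\le\frac{\sin\theta_*}\Lambda\Big\},\qquad
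\omega_j=\1\{\tau\le\Lambda,\ |a-\tau|\le\sigma_j\}.
\]

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1 (Main Algorithm).} Input: $Q$ and $N$ examples.
\begin{enumerate}
\item Let $J=\lceil8\log N\rceil$ and $n=\lfloor N/(1000(J+1))\rfloor$. Set aside $J+1$ batches of size $n$, a threshold sample of size $\lceil N/2\rceil$, and a test sample of size $\lceil N/4\rceil$.
\item Let $\mathcal T$ consist of $0$ and the values $|x_1|$ in the threshold sample. Let $\mathcal W$ consist of $\lceil C\sqrt d\,Q\rceil$ independent uniform unit vectors.
\item For every sign $\varsigma$, every $\hat t\in\mathcal T$, every integer $3\le\Lambda\le d^{1/4}$ and every $\w\in\mathcal W$:
\begin{enumerate}
\item Use the labels $\varsigma y$, and compute $\tau$ from $\hat t$.
\item \emph{Initialization.} On the first batch, set $\w_0=\mathrm{Step}(\w,\omega_{\rm init},\theta_*)$.
\item \emph{Optimization.} For $0\le j<J$, set $\w_{j+1}=\mathrm{Step}(\w_j,\omega_j,\sigma_j/4)$ on the next batch.
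\item Add $\varsigma f_{\w_j,\hat t}$, for $0\le j\le J$, to a list $\mathcal H$.
\end{enumerate}
\item \emph{Testing.} Return a member of $\mathcal H$ with the fewest mistakes on the test sample.
\end{enumerate}
\end{minipage}}
\end{center}

Until the final proof we analyze a run with the correct sign, threshold and $\Lambda$.

\subsection{The Basic Step}

Write $\bv=\cos\theta\,\w+\sin\theta\,\be$, where $0<\theta<\pi$ and $\be$ is a unit vector orthogonal to $\w$. Since $\bu=a\w+\sqrt{1-a^2/d}\,\z$, the clean label is positive exactly when
\[
\be\cdot\z\ \ge\ b:=\frac{\tau-a\cos\theta}{\sin\theta\,\sqrt{1-a^2/d}}\;.
\]
Call a weight \emph{admissible} if $\omega\le C_0\,e^{-b^2/2}\1\{|b|\le d^{1/4}\}$, where $C_0$ is a large absolute constant.

\begin{lemma}\label{lem:step}
Let $\omega$ be admissible, $0<\gamma\le\pi/2$ and $\delta>0$. Except with probability $Cd/(\beta^2\delta^2n\,\E\omega^2)$, the vector $\mathrm{Step}(\w,\omega,\gamma)$ is within angle $|\theta-\gamma|+\delta\sin\gamma$ of $\bv$.
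\end{lemma}

\begin{proof}
Given $(a,\tau)$, the vector $\z$ is uniform on the sphere of radius $\sqrt d$ in $\w^\perp$. So $\be\cdot\z$ has density $c_d(1-s^2/d)_+^{(d-4)/2}$, with $c_d=\Theta(1)$. By symmetry $\E[y\z\mid a,\tau]=2\beta\mu(b)\,\be$, where
\[
\mu(b)=\E\big[(\be\cdot\z)\1\{\be\cdot\z\ge b\}\big]=\frac{c_d\,d}{d-2}\Big(1-\frac{b^2}d\Big)_+^{(d-2)/2}.
\]
For $|b|\le d^{1/4}$ we have $\mu(b)\ge ce^{-b^2/2}$. Therefore $\bG=\E\widehat\bG$ is a positive multiple of $\be$, and $\|\bG\|\ge c\beta\,\E\omega^2$.

We also have $\E\|\widehat\bG-\bG\|^2\le d\,\E\omega^2/n$. Since $\theta(\widehat\bG,\be)\le\pi\|\widehat\bG-\bG\|/\|\bG\|$, Markov's inequality gives $\theta(\widehat\bG,\be)\le\delta$ with the stated probability. In that case a path on the sphere of length at most $\delta\sin\gamma$ joins the output to $\cos\gamma\,\w+\sin\gamma\,\be$. The latter is at angle $|\theta-\gamma|$ from $\bv$.
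\end{proof}

\subsection{Initialization Procedure}

Call a guess $\w$ \emph{good} if $\theta_*-(\sin\theta_*)/d\le\theta(\w,\bv)\le\theta_*$. On this interval $\sin\theta\ge(1-1/d)\sin\theta_*$. By Fact~\ref{fact:sphere}(c), a uniform guess is good with probability at least $c\sin^{d-1}\theta_*/\sqrt d=c/(\sqrt d\,Q)$. Hence $\mathcal W$ contains a good guess with probability at least $0.99$.

\begin{lemma}[Warm Start]\label{lem:init}
If $\w$ is good, then $\theta(\w_0,\bv)\le1/\Lambda$ except with probability $Cd\Lambda^3/(\beta^2n\,T(\lambda_Qt))$.
\end{lemma}

\begin{proof}
The definitions give $0\le a_*,b_*\le\tau$ and the two identities
\[
a_*\cos\theta_*+b_*\sin\theta_*=\tau,\qquad \frac{a_*^2}2+b_*^2=\frac{\tau^2}{1+\rho}.
\]
On the support of $\omega_{\rm init}$ we have $|a|\le\Lambda+1$. The numerator of $b$ is
\[
b_*\sin\theta_*+(a_*-a)\cos\theta_*+a(\cos\theta_*-\cos\theta)=\big(b_*+O(1/\Lambda)\big)\sin\theta_*,
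\]
and its denominator is $(1+O(\Lambda^2/d))\sin\theta_*$. As $\Lambda^4\le d$, we get $b=b_*+O(1/\Lambda)$. Thus $|b|\le d^{1/4}$ and $b^2=b_*^2+O(1)$, so the weight is admissible.

By Fact~\ref{fact:sphere}(a), the second identity, and Lemma~\ref{lem:M}(a,b),
\[
\E\omega_{\rm init}^2\ \ge\ \frac{c\sin\theta_*}\Lambda\,\E\big[e^{-b_*^2-a_*^2/2}\1\{\tau\le\Lambda\}\big]\ \ge\ \frac{c\sin\theta_*}\Lambda\,T(\lambda_Qt).
\]
Apply Lemma~\ref{lem:step} with $\gamma=\theta_*$ and $\delta=1/(2\Lambda\sin\theta_*)$. The resulting angle is at most $1/d+1/(2\Lambda)\le1/\Lambda$.
\end{proof}

\subsection{Optimization}

\begin{lemma}[Contraction]\label{lem:opt}
Suppose $\theta(\w_j,\bv)\le\sigma_j$ and $\sigma_jM(1)>\eps/4$. Then $\theta(\w_{j+1},\bv)\le\sigma_{j+1}$ except with probability $Cd/(\beta^2n\eps)$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_j$ and $\theta=\theta(\w_j,\bv)$. The step has length $\sigma/4$. If $\theta\le\sigma/2$, the new angle is therefore at most $3\sigma/4$.

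Now let $\sigma/2<\theta\le\sigma$. Since $\sigma\le1/\Lambda$, on the support of $\omega_j$ we have
\[
|\tau-a\cos\theta|\le\sigma+(\Lambda+1)\sigma^2/2\le2\sigma .
\]
So $|b|=O(1)$ there, and $\omega_j$ is admissible. Fact~\ref{fact:sphere}(a) and Lemma~\ref{lem:M}(a) give $\E\omega_j^2\ge c\,\sigma M(1)\ge c\,\eps/4$. Lemma~\ref{lem:step} with $\delta=1/2$ bounds the new angle by $(\theta-\sigma/4)+\sigma/8\le7\sigma/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The running time is immediate. Consider the correct sign $\varsigma$.

\emph{The threshold.} With probability at least $0.99$, the set $\mathcal T$ contains some $\hat t\in[0,t]$ with $T(\hat t)-T(t)\le10/N$. Indeed, either $\hat t=0$ qualifies, or, as $T$ is continuous, each $|x_1|$ qualifies with probability $20/N$. Fix such a $\hat t$. The batches contain at most $N/1000$ points, so $f_{\bv,t}$ and $f_{\bv,\hat t}$ agree on all of them with probability at least $0.99$. We may thus analyze the batches as if the target were $f_{\bv,\hat t}$. This target has bias at least $p$, and $T(\lambda_Q\hat t)\ge T(\lambda_Qt)$. We take $M$ and $\Lambda$ to be its parameters. By \eqref{eq:N}, $\Lambda^2=O(\log N)$.

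\emph{The direction.} Fix a good guess, chosen independently of the batches. Let $j_*$ be the first $j$ with $\sigma_jM(1)\le\eps/4$. Since $\sigma_J\le1/N$, we have $j_*\le J$. Each step uses a fresh batch. By Lemmas~\ref{lem:init} and~\ref{lem:opt}, $\theta(\w_{j_*},\bv)\le\sigma_{j_*}$ except with probability
\[
\frac{Cd}{\beta^2n}\Big(\frac{\Lambda^3}{T(\lambda_Qt)}+\frac J\eps\Big),
\]
which is at most $0.01$ by \eqref{eq:N}. By Lemma~\ref{lem:wedge}, the list then contains some $h^*$ with $\dist(h^*,f_{\bv,t})\le\eps/4+10/N\le\eps/3$.

\emph{Testing.} Let $h\in\mathcal H$ be at distance $D>\eps$ from the target. The variable $\1\{h(\x)\ne y\}-\1\{h^*(\x)\ne y\}$ has mean at least $2\beta D/3$ and second moment at most $4D/3$. By Bernstein's inequality, its average over the test sample is nonpositive with probability at most $e^{-c\beta^2\eps N}$. Since $\log|\mathcal H|\le\log Q+O(\log N)=O(d\log N)$, a union bound rules out all such $h$ with probability $0.99$. The failure probabilities add up to less than $0.1$.
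\end{proof}

\begin{remark}
In the setting of Theorem~\ref{thm:sq}, where $t$ is known and $\eps=p/3$, this is an SQ algorithm making $Q\cdot\poly(d,\log N)$ queries to $\VSTAT(N)$. The $d$ queries $y\,\omega\,z_i/\sqrt d$ recover $\bG$ to within $d/N+\sqrt{d\,\E\omega^2/N}$. A candidate $h$ is tested by the query $y\1\{h(\x)=1\}$, which has mean $\beta(p-\dist(h,f_{\bv,t}))$ and variance at most $p$.
\end{remark}

\section{SQ Lower Bound for Spherical Marginals}\label{sec:sq}

We identify a halfspace with the $\{0,1\}$-valued indicator $F$ of its positive side. We begin with a form of the standard SQ argument that is valid for every marginal. Its reference distribution is the average over targets, so the reference labels may depend on $\|\x\|$.

\begin{lemma}\label{lem:sq}
Let $F$ be a random halfspace and $\overline F(\x)=\E_F[F(\x)]$. Assume $\overline F\le1/2$ and $\E_\x\overline F=p$. Call $F$ \emph{typical} if $\E_\x F\in[0.9p,1.1p]$, and assume this has probability at least $0.99$. Assume also that every $\phi\in L^2$ satisfies
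\begin{align}
\Pr_F\big[|\langle\phi,F-\overline F\rangle|>\Delta\|\phi\|\big]&\le1/Q,\label{eq:c1}\\
\Pr_F\big[|\langle\phi,F-\overline F\rangle|>0.01\sqrt p\,\|\phi\|\big]&\le0.01.\label{eq:c2}
\end{align}
If an SQ algorithm learns every typical $F$ to distance $p/3$ with at most $Q/4$ queries to $\VSTAT(n)$, then $n>\eta(1-\eta)/(\beta\Delta)^2$.
\end{lemma}

\begin{proof}
Suppose $n\le\eta(1-\eta)/(\beta\Delta)^2$. Under the target $F$ we have $\Pr[y=1\mid\x]=\eta+\beta F(\x)$. Let $D_0$ be the distribution with $\overline F$ in place of $F$.

For a query $q$, put $\phi(\x)=q(\x,1)-q(\x,-1)$. The means of $q$ under $F$ and under $D_0$ differ by $\beta\langle\phi,F-\overline F\rangle$. Conditioning on $\x$ shows that the variance of $q$ under $F$ is at least $\eta(1-\eta)\|\phi\|^2$. By \eqref{eq:c1}, $\E_{D_0}[q]$ is a valid answer except with probability $1/Q$ over $F$. Let the oracle give this answer whenever it is valid.

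Fix the algorithm's randomness, and let $H$ be the indicator of the hypothesis it outputs when all answers come from $D_0$. With probability at least $3/4$ over $F$, the actual output is $H$. By \eqref{eq:c2}, with probability at least $0.99$ we have $\langle H,F\rangle\le(\|\overline F\|+0.01\sqrt p)\|H\|$. Also $\|\overline F\|^2\le p/2$. For typical $F$ these bounds give
\[
\|H-F\|^2\ \ge\ \E_\x F-\big(\|\overline F\|+0.01\sqrt p\big)^2\ \ge\ 0.9p-0.52p\ >\ p/3 .
\]
So the probability that $F$ is typical and the algorithm succeeds is at most $0.26$. By assumption it is at least $0.99\cdot2/3$, a contradiction.
\end{proof}

For the rest of this section the marginal is spherical, $F_\bv=\1\{\bv\cdot\x\ge t\}$, and $\bv$ is uniform on the unit sphere $S^{d-1}$. For $A\subseteq S^{d-1}$, let $F_A$ be the average of $F_\bv$ over $\bv\in A$.

\begin{fact}[Spherical Rearrangement~\cite{BT76}]\label{fact:BT}
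Let $K:[0,\pi]\to\R$ be bounded and nonincreasing. Among measurable sets $A\subseteq S^{d-1}$ of a given measure, $\iint_{A\times A}K(\theta(\bv,\bv'))\,d\bv\,d\bv'$ is maximized by a spherical cap.
\end{fact}

The following lemma is the main step.

\begin{lemma}\label{lem:cap}
Let $0\le\rho<1$, and let $A$ have the same measure as the cap $\{\bv:v_1\ge\sqrt\rho\}$. Then
\[
\|F_A-\overline F\|^2\le C(\rho+1/d)\,M(\rho).
\]
\end{lemma}

\begin{proof}
The function $\overline F$ is radial. Hence $\langle F_\bv,\overline F\rangle$ does not depend on $\bv$, and so equals $\|\overline F\|^2$. It follows that
\[
\|F_A-\overline F\|^2=\|F_A\|^2-\|\overline F\|^2,\qquad\text{where}\quad\|F_A\|^2=\E_{\bv,\bv'\in A}\,K(\theta(\bv,\bv')).
\]
By Lemma~\ref{lem:wedge} and Fact~\ref{fact:BT}, we may assume that $A$ is the cap.

We compare the two norms through a coupling. Take three independent variables: the first coordinate $a$ of a uniform point of the cap, a coordinate $\xi$ of a uniform point of $S^{d-2}$, and a coordinate $\xi'$ of a uniform point of $S^{d-1}$. Put
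\[
\zeta=a^2+(1-a^2)\xi,\qquad \zeta_0=\sqrt{1-\xi'^2}\;\xi,\qquad W=a^2-\rho\ge0 .
\]
Given $a$, the variable $\zeta$ is distributed as the inner product of two independent uniform points of the slice $\{v_1=a\}$. The variable $\zeta_0$ is distributed as the inner product of two independent uniform points of $S^{d-1}$. The cap is a mixture of slices, so Jensen's inequality gives
\begin{equation}\label{eq:couple}
\|F_A-\overline F\|^2\le\E\big[K(\arccos\zeta)-K(\arccos\zeta_0)\big].
\end{equation}

The event $|\xi|>1/2$ contributes at most $2e^{-(d-1)/8}\le p^2/d\le M(\rho)/d$. Where $\zeta\le\zeta_0$, the integrand is nonpositive. In the remaining case $|\zeta_0|\le1/2$ and $\zeta>\zeta_0$, and then
\[
\arccos\zeta_0-\arccos\zeta\le C(\zeta-\zeta_0).
\]
(For $\zeta\le3/4$ this is a Lipschitz bound, and otherwise $\zeta-\zeta_0\ge1/4$.) Moreover,
\[
\zeta-\zeta_0=a^2(1-\xi)+\big(1-\sqrt{1-\xi'^2}\big)\xi\le2\rho+2W+\xi'^2,\qquad \zeta-\rho\le W+|\xi| .
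\]
By Lemma~\ref{lem:wedge} and Lemma~\ref{lem:M}(c), the integrand of \eqref{eq:couple} is in this case at most
\[
C\,(\rho+W+\xi'^2)\,e^{\Lambda^2W}e^{\Lambda^2|\xi|}\,M(\rho).
\]

It remains to take the expectation. The monotonicity in Fact~\ref{fact:sphere}(c) gives
\[
\Pr[W\ge s]\le\Big(1-\frac s{1-\rho}\Big)_+^{(d-1)/2}\le e^{-(d-1)s/2}.
\]
As $\Lambda^2\le\sqrt d$, we get $\E e^{\Lambda^2W}\le C$ and $\E[We^{\Lambda^2W}]\le C/d$. Fact~\ref{fact:sphere}(a), in dimension $d-1$, gives $\E e^{\Lambda^2|\xi|}\le2e^{\Lambda^4/(2(d-1))}\le C$. Finally $\E\xi'^2=1/d$. The lemma follows by independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $\Delta^2=C(\rho_Q+1/d)M(\rho_Q)$ be the bound of Lemma~\ref{lem:cap}. By Fact~\ref{fact:sphere}(c), the cap $\{v_1\ge\sqrt{\rho_Q}\}$ has measure at most $1/(2Q)$.

Suppose the set $\{\bv:\langle\phi,F_\bv-\overline F\rangle>\Delta\|\phi\|\}$ had measure more than $1/(2Q)$. It would contain a set $A$ with the measure of that cap. Averaging over $A$ would give $\|F_A-\overline F\|>\Delta$, contradicting Lemma~\ref{lem:cap}. The same holds for $-\phi$, which proves \eqref{eq:c1}. Running this argument with $Q=100$ proves \eqref{eq:c2}, because then $\Delta^2\le CM(1)/d\le C\Lambda p/d\le10^{-4}p$.

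Every $F_\bv$ has mass $p$, and $\overline F\le1/2$ since $t\ge0$. Lemma~\ref{lem:sq} yields
\[
n\ge\frac{c\,\eta}{\beta^2(\rho_Q+1/d)\,M(\rho_Q)}.
\]
The first claim follows from Lemma~\ref{lem:M}(b) and $\rho_Q\le\min\{1,2\log Q/(d-1)\}$. If $\log Q=O(d/\log(1/p))$, then $\Lambda^2\rho_Q=O(1)$. Lemma~\ref{lem:M}(c) gives $M(\rho_Q)=O(M(0))$, and the second claim follows.
\end{proof}

\section{SQ Lower Bound without Symmetry}\label{sec:general}

We work under the assumptions of Theorem~\ref{thm:general}, which imply $\Lambda^2=O(\ell)$. Let $\hat\x=\x/\|\x\|$. The random target is
\[
F_\g(\x)=\1\{\g\cdot\x\ge t\sqrt d\,\}=\1\{\g\cdot\hat\x\ge\tau\},\qquad \g\sim\mathcal N(0,I).
\]
For fixed $\x$, the variable $\g\cdot\hat\x$ is standard normal. Expand $\1\{z\ge\tau\}=\sum_{j\ge0}c_j(\x)\mathrm{He}_j(z)$ in normalized Hermite polynomials, and let $R_\x(z)$ be the part of degree at least two. Then $c_0=\overline F\le1/2$, $\E_\x c_0=p$, and $c_1=e^{-\tau^2/2}/\sqrt{2\pi}$.

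For standard normals $Z,Z'$ with correlation $r\ge0$,
\[
\sum_jc_j^2r^j=\Pr[Z\ge\tau,\,Z'\ge\tau]\le\Pr[Z+Z'\ge2\tau]\le e^{-\tau^2/(1+r)}.
\]
Let $\psi(\x)^2$ be the right-hand side at $r=\Lambda^{-2}$. By Cauchy--Schwarz, for $|r|\le\Lambda^{-2}$ and $i\ge0$,
\begin{equation}\label{eq:herm}
\sum_{j\ge i}|c_j(\x)\,c_j(\x')\,r^j|\le(\Lambda^2|r|)^i\,\psi(\x)\psi(\x').
\end{equation}
For all $|r|\le1$ the left-hand side is at most $1$. Lemma~\ref{lem:M} gives
\begin{equation}\label{eq:psi}
\E\psi^2\le CM(0),\qquad \E\psi\le e^{1/2}M(1)+e^{-\Lambda^2/4}\le C\Lambda p,
\end{equation}
where for the second bound we split at $\tau=\Lambda$.

Set $s=8\ell^2$ and $\gamma=Bs/\sqrt d$. Since the marginal is spread, independent points satisfy $|\hat\x\cdot\hat\x'|\le\gamma$ except with probability $2e^{-s}$.

\begin{lemma}\label{lem:moment}
For even $2\le m\le2\ell$ and $\|\phi\|=1$,
\[
\big(\E_\g\langle\phi,F_\g-\overline F\rangle^m\big)^{1/m}\le CB\ell^5\sqrt{M(0)/d}.
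\]
\end{lemma}

\begin{proof}
Note that $e^{-s}\le(p/d)^{4m}$ and $M(0)\ge p^2$. Write $\langle\phi,F_\g-\overline F\rangle=X_1+X_2$, where
\[
X_1=\g\cdot\E_\x[\phi\,c_1\hat\x],\qquad X_2=\E_\x[\phi(\x)R_\x(\g\cdot\hat\x)].
\]

\emph{The linear part.} For every unit $\w$, Cauchy--Schwarz gives
\[
d\,\big(\w\cdot\E[\phi\,c_1\hat\x]\big)^2\le\E[c_1^2(\w\cdot\bu)^2]\le B^2s^2M(0)+2de^{-s}\le2B^2s^2M(0).
\]
So $X_1$ is a centered Gaussian whose $L^m$ norm is at most $Bs\sqrt{2mM(0)/d}$.

\emph{The remainder.} Take independent points $\x^{(1)},\dots,\x^{(m)}$, and write $Z_i=\g\cdot\hat\x^{(i)}$ and $R_i=R_{\x^{(i)}}$. Then
\begin{equation}\label{eq:X2}
\E_\g X_2^m=\E_{\x^{(1)},\dots,\x^{(m)}}\Big[\prod_i\phi(\x^{(i)})\cdot\E_\g\prod_iR_i(Z_i)\Big].
\end{equation}
Suppose first that $|\hat\x^{(i)}\cdot\hat\x^{(j)}|\le\gamma$ for all $i\ne j$. Then $Z$ has covariance $I+E$, where $E$ has zero diagonal and operator norm at most $\vartheta^2:=m\gamma<1$. Hence $Z$ has the law of $\vartheta Z'+\sqrt{1-\vartheta^2}Z''$, with independent $Z'\sim\mathcal N(0,I+E/\vartheta^2)$ and $Z''\sim\mathcal N(0,I)$. Each $Z'_i$ is standard normal.

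Let $U_\vartheta$ be the Ornstein--Uhlenbeck operator, which multiplies $\mathrm{He}_j$ by $\vartheta^j$. Hypercontractivity~\cite{OD14} states that $\|U_{1/\sqrt m}\,h\|_{L^m}\le\|h\|_{L^2}$ for the Gaussian measure. Integrating out $Z''$ and applying H\"older's inequality, we get
\[
\Big|\E\prod_iR_i(Z_i)\Big|=\Big|\E\prod_i(U_\vartheta R_i)(Z_i')\Big|\le\prod_i\|U_{\vartheta\sqrt m}R_i\|_{L^2}\le\prod_i\big(m^2\gamma\Lambda^2\,\psi(\x^{(i)})\big).
\]
The last step is \eqref{eq:herm} with $r=m^2\gamma$, which applies because $m^2\gamma\Lambda^2\le CB\ell^5/\sqrt d\le1$. Since $\E|\phi\psi|\le C\sqrt{M(0)}$, this case contributes at most $(CB\ell^5\sqrt{M(0)/d})^m$ to \eqref{eq:X2}.

The other case has probability at most $m^2e^{-s}$. From $|R_i(z)|\le1+|z|$ and H\"older's inequality, $|\E_\g\prod_iR_i(Z_i)|\le(2\sqrt m)^m$. By Cauchy--Schwarz this case contributes at most $(2\sqrt m)^m\,m\,e^{-s/2}\le(p/\sqrt d)^m$.
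\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Choose an even $m\in[\ell,2\ell]$, and let $\Delta$ be $e$ times the bound of Lemma~\ref{lem:moment}. By Markov's inequality, $|\langle\phi,F_\g-\overline F\rangle|>\Delta\|\phi\|$ with probability at most $e^{-\ell}\le1/(dQ)$. By Lemma~\ref{lem:M}(b),
\[
\Delta^2\le CB^2\ell^{11}\,\overline T(\sqrt2\,t)/d\le10^{-4}p .
\]
So \eqref{eq:c1} and \eqref{eq:c2} hold. By \eqref{eq:herm} and \eqref{eq:psi},
\[
\mathrm{Var}_\g[\E_\x F_\g]=\E_{\x,\x'}\sum_{j\ge1}c_j(\x)c_j(\x')(\hat\x\cdot\hat\x')^j\le\gamma\Lambda^2(\E\psi)^2+2e^{-s}\le\frac{CB\ell^4}{\sqrt d}\,p^2 .
\]
This is $o(p^2)$, so $F_\g$ is typical with probability at least $0.99$. Lemma~\ref{lem:sq} gives the theorem.
\end{proof}

The same expansion shows that one weighted average attains this bound on the hard targets.

\begin{proposition}\label{prop:random}
In the setting of Theorem~\ref{thm:general}, suppose that $\bu$ is independent of $\|\x\|$, with $\E\bu=0$ and $\E\bu\bu^\top=I$. Draw $n\ge CB^2\ell^4d/(\beta^2\,\overline T(\sqrt2\,t))$ examples with target $F_\g$. Let $\w$ be the unit vector along $\widehat\bG=\frac1n\sum_iy_i\,c_1(\x_i)\bu_i$. With probability at least $0.9$ over $\g$ and the sample, $f_{\w,t}$ is within distance $p/3$ of the target.
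\end{proposition}

\begin{proof}
Let $\kappa=\E c_1^2=M(0)/(2\pi)$ and $\delta=1/(B\ell^2)$. The assumptions on $\bu$ give
\[
\E[\widehat\bG\mid\g]=2\beta\big(\kappa\,\g/\sqrt d+\mathbf r\big),\qquad \mathbf r=\E_\x[R_\x(\g\cdot\hat\x)\,c_1\bu].
\]
Expand $\|\mathbf r\|^2$ using two independent points. By \eqref{eq:herm} and \eqref{eq:psi},
\[
\E_\g\|\mathbf r\|^2\le d\gamma^3\Lambda^4(\E[c_1\psi])^2+2de^{-s}\le\frac{CB^3\ell^8}{\sqrt d}\,\kappa^2=o(\delta^2\kappa^2).
\]
The mean squared sampling error is at most $d\kappa/n\le(\beta\kappa\delta)^2/100$. Also $\|\g\|/\sqrt d=1\pm\delta$ with probability $1-o(1)$. Hence $\|\w-\g/\sqrt d\|\le C\delta$ with probability at least $0.95$.

On this event, since the marginal is spread, the distance to the target is at most
\[
\Pr_\x\big[|\g\cdot\hat\x-\tau|\le C/\ell\big]+2e^{-2\ell}.
\]
Splitting at $\tau=\Lambda$, the first term has expectation over $\g$ at most $C(M(1)+p^2)/\ell\le C\Lambda p/\ell=o(p)$. The second term is also $o(p)$. Markov's inequality completes the proof.
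\end{proof}

\section{Conclusion}

For spherical marginals, the SQ cost of learning a biased halfspace with RCN is the tail of one coordinate, evaluated at a threshold inflated by a factor that depends only on the budget and the dimension. The gap is quadratic when the norms of the examples concentrate, and it shrinks when the norms help identify the rare class.

Two questions remain. Our lower bounds hold in the SQ model, and we do not know whether an algorithm with direct access to the sample can beat the exponential curve of Corollary~\ref{cor:gauss}. For marginals without symmetry, our bounds match only for random targets, and it would be interesting to identify the hardest directions.

\appendix

\section{Omitted Proofs from Section~\ref{sec:prelims}}\label{app:prelims}

\begin{proof}[Proof of Fact~\ref{fact:sphere}]
(a) The even moments of $u_1$ are at most those of a standard normal, which gives the first two bounds. Its density is $\Theta(1)\,(1-s^2/d)_+^{(d-3)/2}$, and $1-r\ge e^{-r-r^2}$ for $0\le r\le1/2$.

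(b) The probability equals $(1-s^2/d)_+^{(d-2)/2}$. This vanishes for $s^2\ge d$, and is at most $e^{-s^2/2+s^2/d}$ otherwise.

(c) The density is standard. The substitution $\sin\varphi=\sin\theta\sin\chi$ gives
\[
\frac1{\sin^{d-1}\theta}\int_0^\theta\sin^{d-2}\varphi\,d\varphi=\int_0^{\pi/2}\frac{\sin^{d-2}\chi\,\cos\chi}{\sqrt{1-\sin^2\theta\sin^2\chi}}\,d\chi,
\]
which is nondecreasing in $\theta$. Finally, $\mathrm{cap}(\pi/2)=1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:M}]
Let $\lambda=\lambda(\rho)$. In both settings the tail at $\lambda t$ equals $\Pr[Z\ge\lambda\tau]$, where $Z$ is independent of $\tau$ and is either $u_1$ or a standard normal. Either way, $Z$ obeys Fact~\ref{fact:sphere}(a).

The tail bound gives the left inequality of (b), and in particular $M(1)\ge p$. By Jensen's inequality, $M(\rho)\ge M(1)^{2/(1+\rho)}\ge p^2$. The event $\tau>\Lambda$ contributes at most $e^{-\Lambda^2/2}\le p^4\le M(\rho)/4$ to $M(\rho)$. This proves (a).

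For $\tau\le\Lambda$, integrating the density of $Z$ over $[\lambda\tau,\lambda\tau+1/\Lambda]$ gives $\Pr[Z\ge\lambda\tau\mid\tau]\ge(c/\Lambda)e^{-\tau^2/(1+\rho)}$. With (a), this proves the right inequality of (b).

For (c), apply (a) at $\rho'$, and use $\tau^2/(1+\rho)-\tau^2/(1+\rho')\le\Lambda^2(\rho'-\rho)$ for $\tau\le\Lambda$.
\end{proof}

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
For the Gaussian, $T(\lambda t)=p^{\lambda^2+o(1)}$, and by assumption $d=p^{-o(1)}$. Let $Q(\alpha)=(\alpha/(2\alpha-2))^{(d-1)/2}$, so that $\lambda_{Q(\alpha)}^2=\alpha$. Theorem~\ref{thm:alg} with this budget gives the upper bound, because $\poly(d,N)=e^{O(\sqrt d)}$.

For any fixed $\alpha'\in(\alpha,2)$, Theorem~\ref{thm:sq} shows that a learner making at most $Q(\alpha')/4$ queries needs $n\ge p^{-\alpha'+o(1)}$. Letting $\alpha'\downarrow\alpha$ gives the lower bound. Letting $\alpha\downarrow1$ gives the last claim.
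\end{proof}

For the second corollary we use two known estimates.

\begin{fact}[\cite{LV07,GM11}]\label{fact:lc}
Let $\x$ be isotropic and log-concave. For every unit $\w$ and $s\ge0$, we have $\Pr[|\w\cdot\x|\ge s]\le e^{1-s}$. For $0\le r\le1$, we have $\Pr\big[\,\big|\|\x\|-\sqrt d\big|\ge r\sqrt d\,\big]\le Ce^{-cr^3\sqrt d}$.
\end{fact}

\begin{proof}[Proof of Corollary~\ref{cor:lc}]
We first check that the marginal is $B$-spread for a large absolute constant $B$. The condition is trivial unless $\log2\le s\le\sqrt d/B$. In that range, Fact~\ref{fact:lc} gives
\[
\Pr[|\w\cdot\bu|\ge Bs]\le\Pr[|\w\cdot\x|\ge Bs/2]+\Pr[\|\x\|\le\sqrt d/2]\le e^{1-Bs/2}+Ce^{-cBs}\le2e^{-s}.
\]

Choose $t$ with $\overline T(t)=p$. By Fact~\ref{fact:lc} with $r=\Lambda^{-2}$, the event $\mathcal E=\{\|\x\|/\sqrt d\in[1-\Lambda^{-2},1+\Lambda^{-2}]\}$ fails with probability at most $p^4$. We must have $t\le2\Lambda$. Otherwise $\tau>\Lambda$ on $\mathcal E$, which would give $p\le2p^4$. Therefore $\tau^2=t^2+O(1)$ on $\mathcal E$. By Lemma~\ref{lem:M}(b),
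\[
\overline T(\sqrt2\,t)\le M(0)\le Ce^{-t^2}+p^4\le CM(1)^2\le C\ell\,p^2 .
\]
The corollary now follows from Theorem~\ref{thm:general}.
\end{proof}

\end{document}
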